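# Excitatory and inhibitory synaptic fields can carry independent rhythms: a limit on the mean-field inverse problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the heterogeneous mean-field model of excitatory and inhibitory integrate-and-fire neurons with depressing and facilitating synapses. Di Volo *et al.* solved its global inverse problem by treating the fields received by the two populations as proportional. We determine how far this relation can fail when their neuron and synapse parameters are kept, while the coupling and the degree distributions vary. For nonnegative fields and an inhibitory fraction up to 0.4, the ratio of the time averages lies between explicit constants. The oscillations obey no such law. For any positive inhibitory fraction below 1/2 and any period below half the free firing period, every pair of zero-mean waveforms is reproduced at small amplitude and strong coupling, to any relative accuracy in mean square. This holds for all time, up to a slow phase drift, on an open set of degrees and initial states. Hence a recording of the global field with finite accuracy does not determine its two components. If input-free pacemakers are allowed, we also characterize the rhythms of full amplitude in the limit of short period: a pair of profiles can be approximated if and only if their means do not have opposite signs.

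## I. Introduction

Collective signals are much easier to record than the connections of a neural network, so one would like to infer the second from the first. The heterogeneous mean-field (HMF) method does this for leaky integrate-and-fire (LIF) neurons with short-term plasticity. It drives model neurons of each in-degree with the recorded field, and looks for the degree distribution that regenerates that field [1,2].

Inhibition adds a difficulty. Synapses onto excitatory cells depress, while those onto inhibitory cells also facilitate [3,4]. The two populations therefore receive different fields, $Y_E$ and $Y_I$. The recording gives only $Y=f_EY_E+f_IY_I$, where $f_E$ and $f_I$ are the population fractions. Di Volo, Burioni, Casartelli, Livi and Vezzani [5] closed the problem with the relation

$$Y_I(t)\simeq\gamma\,Y_E(t), \tag{1}$$

where $\gamma$ is computed from the collective period. They supported it by a heuristic argument and by simulations, and recovered both degree distributions together with $f_I$.

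Later work has addressed inhibitory hubs [6] and heterogeneous currents [7,8]; see [9] for a recent review. In [8] both fields are supplied as input for synthetic data. For experimental data $Y_I$ is unavailable, and the inhibitory degrees are not reconstructed. To our knowledge, neither a general bound for (1) nor a counterexample has been proved.

In this paper we ask whether (1), or a refinement of it, can hold for all couplings and degree distributions. For the time averages a weak form survives. For the oscillations, which carry the information used in the inversion, the answer is negative.

It is known that one axon sends different signals to different targets [4], and that short-term plasticity can separate signals carried by one population [10]. It is also known that prescribed spike patterns can be obtained by choosing individual couplings [11]. Here only degrees, population sizes and one coupling constant can be chosen, and the network must sustain the two signals while being driven by them. Our constructions use four classical ideas: the saturation of depressing synapses [12], phase averaging [13], locking on a rising potential [14], and the firing window made by excitation followed by inhibition [15].

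Section II defines the model, and Sec. III collects the properties of its synapses. Section IV bounds the ratio of the mean fields when they are nonnegative. In Sec. V we construct arbitrary pairs of weak rhythms of sufficiently short period in strongly coupled networks. Section VI characterizes fast rhythms of full amplitude, allowing pacemakers. Section VII gives the resulting lower bound for the inverse problem, and Sec. VIII discusses the scope of the results.

## II. Heterogeneous mean field with excitatory and inhibitory neurons

As in the simulations of [5], the degree distributions are sampled by finitely many *units*. Unit $i$ has a type $*\in\{E,I\}$, a corresponding sign $\sigma_i=\pm1$, an in-degree density $k_i\in[0,1]$ and a weight $\omega_i>0$. The weights sum to one, and the inhibitory weights sum to $f_I=1-f_E$. The potentials obey

$$\dot v_i=a-v_i+gk_iY_*(t),\qquad Y_\dagger=\sum_i\sigma_i\omega_i\,y_i^\dagger\quad(\dagger=E,I). \tag{2}$$

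At $v_i=1$ the unit fires and is reset to $0$. With $H_\dagger(t)=\int_0^te^{s-t}Y_\dagger(s)\,ds$ and spike times $t_n$, this gives

$$v_i(t)=a+gk_iH_*(t)+(v_i(0)-a)e^{-t}-\sum_{t_n\le t}e^{t_n-t}. \tag{3}$$

Each unit has one synapse for each target type $\dagger$, with available, active and inactive resources $x+y+z=1$. Between spikes,

$$\dot y^\dagger=-\frac{y^\dagger}{\tau},\qquad \dot z^\dagger=\frac{y^\dagger}{\tau}-\frac{z^\dagger}{\tau_r^\dagger},\qquad \dot u^I=-\frac{u^I}{\tau_f},\qquad u^E=U.$$

At a spike the *release* $u^\dagger x^\dagger$ moves from $x^\dagger$ to $y^\dagger$. Then $u^I$ increases by $U_f(1-u^I)$. We keep the values of [5]:

$$a=1.3,\quad \tau=0.2,\quad \tau_r^E=26.6,\quad \tau_r^I=3.4,\quad \tau_f=33.25,\quad U=0.5,\quad U_f=0.08.$$

The coupling $g>0$ is free. An uncoupled unit has interspike interval (ISI) $T_0=\ln[a/(a-1)]$. Since $|Y_\dagger|\le1$, spikes cannot accumulate, and solutions exist and are unique.

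We call a property of a solution *robust* if, for some $\zeta>0$, it survives the following change. Each unit is replaced by any number of units of the same type. Their degrees and initial states differ from the original ones by less than $\zeta$, and the weights change by less than $\zeta$ in total. Robustness thus allows clusters to split, and it covers arbitrarily fine samplings of smooth degree densities. It does not assert convergence to a periodic orbit.

We write $\|\cdot\|_{[t,t']}$ for the root mean square on an interval, and a bar for a time average. For $t\ge0$ let

$$K(t)=e^{-t/\tau},\qquad G(t)=\frac{\tau}{1-\tau}\left(e^{-t}-e^{-t/\tau}\right),$$

and let both vanish for $t<0$. Then $\dot G=-G+K$, and $G$ is Lipschitz. Their periodic sums are $K_L(t)=\sum_{n\in\mathbb Z}K(t+nL)$ and, likewise, $G_L$. We also use $b(s)=s/(e^s-1)$, which is convex and satisfies $-1/2<b'<0$ for $s>0$.

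## III. Synaptic response to regular and fast spike trains

**Lemma 1.** *A train of constant ISI $L$ has a periodic synaptic state, with release $A^\dagger(L)$ and $y^\dagger=A^\dagger(L)K_L$. The ratio $\gamma(L)=A^I(L)/A^E(L)$ satisfies $\gamma'(L)<0$ for all $L>0$, and $\gamma(0^+)=\gamma_{\rm s}:=26.8/3.6$.*

At the collective period, $\gamma(L)$ is the factor proposed in [5] for Eq. (1).

*Proof.* The fraction of a release that is still unavailable after time $t$ is

$$Q(t)=\frac{\tau_re^{-t/\tau_r}-\tau e^{-t/\tau}}{\tau_r-\tau}.$$

Periodicity gives $A=u(1-AS)$, where $S=\sum_{n\ge1}Q(nL)$. It also gives $1/u^I=1+F$, where $F=(e^{L/\tau_f}-1)/U_f$. Hence $D_\dagger=L/A^\dagger$ satisfies

$$D_E=2L+LS_E,\qquad D_I=L+LF+LS_I,\qquad LS=\frac{\tau_r^2\,b(L/\tau_r)-\tau^2\,b(L/\tau)}{\tau_r-\tau}.$$

The function $LS$ starts at $\tau_r+\tau$, which gives $\gamma(0^+)$. The properties of $b$ give $-0.54<(LS)'<0$ for both synapses. Since $LF'\ge F$,

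$$\frac{D_E'}{D_E}<\frac{2}{26.8+L}<\frac{0.46+2F}{3.6+L+LF}<\frac{D_I'}{D_I}.$$

The middle inequality follows by cross multiplication, using $F\ge L/2.66$. As $\gamma=D_E/D_I$, we obtain $\gamma'<0$. ∎

**Lemma 2.** *Suppose that all ISIs are within $\eta\le L/2$ of $L$, and that the synaptic state before the first spike is within $\zeta$ of the periodic one. Then the $n$th release is $A^\dagger(L)+O(\eta+\zeta\lambda^n)$ with $\lambda<1$, uniformly for $L$ in compact subsets of $(0,\infty)$.*

*Proof.* From one spike to the next, $u^I$ evolves by a contraction that is Lipschitz in the ISI. The vector $(x,y,z)$ evolves by a stochastic matrix that is Lipschitz in $u$ and in the ISI. For the periodic train, this matrix sends at least a fraction $1-Q(L)>0$ of each component to $x$. It therefore contracts differences of probability vectors in $\ell^1$. Summing the geometric series of errors proves the claim. ∎

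Define the saturation level $y_{\rm s}^\dagger=\tau/(\tau+\tau_r^\dagger)$, so that $y^I_{\rm s}/y^E_{\rm s}=\gamma_{\rm s}$.

**Lemma 3.** *If every time interval of length $\ell\le1$ contains a spike, then $\limsup|y^\dagger-y_{\rm s}^\dagger|\le4\ell$. If also $u^I(0)>3/4$, then for all $t\ge0$*

$$|y^\dagger(t)-y_{\rm s}^\dagger|\le|y^\dagger(0)-y_{\rm s}^\dagger|+3x^\dagger(0)+4\ell.$$

*Proof.* By comparison with the regular train $L=1$, eventually $u\ge1/2$ at every spike. If $u^I(0)>3/4$ this holds from the start, because $0.54\,e^{-1/\tau_f}>1/2$. Thus $x$ is at least halved at each spike, and it gains at most $\ell$ between spikes. So $\limsup x\le2\ell$, and in the second case $x\le x(0)+2\ell$. With $z_{\rm s}=1-y_{\rm s}$, both claims follow from

$$\dot z=-(1/\tau+1/\tau_r)(z-z_{\rm s})-x/\tau,\qquad y-y_{\rm s}=-(z-z_{\rm s})-x.\qquad∎$$

Two firing rates and two signs suffice to write any pair of fields, provided that the spike times can be imposed.

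**Lemma 4.** *Let $\psi_E,\psi_I$ be smooth and $T$-periodic. Let $L_1\ne L_2$ be positive integer multiples of $T$, and let $h=T/p$ with $p\in\mathbb N$. There are finitely many groups $C$, with signs $\sigma_C$, weights $m_C>0$, ISIs $L_C\in\{L_1,L_2\}$ and offsets $t_C\in h\mathbb Z$, such that*

$$\Phi_\dagger(t)=\sum_C\sigma_Cm_CA^\dagger(L_C)K_{L_C}(t-t_C)$$

*is $T$-periodic, has the same mean as $\psi_\dagger$, and satisfies $\|\Phi_\dagger-\psi_\dagger\|_\infty\le2h\|\dot\psi_\dagger+\psi_\dagger/\tau\|_\infty$.*

*Proof.* Put $R_\dagger=\dot\psi_\dagger+\psi_\dagger/\tau$, so that $\psi_\dagger=K*R_\dagger$. Define

$$R_j^\dagger=\int_{(j-1)h}^{jh}R_\dagger\,dt,\qquad \Phi_\dagger(t)=\sum_jR_j^\dagger K(t-jh).$$

The means agree. The error bound holds because $K$ has total variation 2.

By Lemma 1 the vectors $(A^E(L_r),A^I(L_r))$, $r=1,2$, form a basis. Expand $(R_j^E,R_j^I)$ in this basis for $j=1,\dots,p$. For each nonzero coefficient take $L_r/T$ groups of ISI $L_r$, with offsets $jh,jh+T,\dots$. Their sign and weight are the sign and modulus of the coefficient. ∎

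We call these groups *writers*. The main task below is to make the network hold them at their firing times.

## IV. Relation between the time-averaged fields

**Proposition 1.** *Let $f_I\le0.4$. For any coupling and degrees, and any solution with $Y_E,Y_I\ge0$, every limit point of the time averages satisfies*

$$\gamma_{\rm s}\,\frac{0.67f_E-f_I}{f_E-0.92f_I}\le\frac{\bar Y_I}{\bar Y_E}\le\gamma_{\rm s}\,\frac{f_E-0.67f_I}{0.92f_E-f_I}.$$

For $f_I=0.1$ the ratio lies between $4.6$ and $8.6$.

*Proof.* Put $q=1-x$. Averaging the equation for $z$ gives $\bar y=y_{\rm s}\bar q$. All ISIs are at most $T_0$. Hence the lower limit of $u$ at the spikes is at least its periodic value $u_0$ at $L=T_0$.

Between spikes $\dot q\ge-q/\tau_r$, and at a spike $q\mapsto q+u(1-q)$. Comparison with the regular train gives

$$1\ge\bar q\ge\frac{u_0}{1-(1-u_0)e^{-T_0/\tau_r}}\cdot\frac{1-e^{-T_0/\tau_r}}{T_0/\tau_r}.$$

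Here $u_0^E=0.5$ and $u_0^I=0.639\ldots$, so the right side is $0.923\ldots$ for $E$ and $0.678\ldots$ for $I$. Inserting these bounds in (2) proves the claim. ∎

## V. Independent rhythms in excitation-dominated networks

**Theorem 1.** *Fix $0<f_I<1/2$, $0<T<T_0/2$, $0<k_0<1$ and $\delta>0$. Let $\phi_E,\phi_I$ be any square-integrable $T$-periodic functions of mean zero. For every sufficiently small $\epsilon>0$ and every $g\ge g_0(\epsilon)$, there is an HMF system with inhibitory fraction $f_I$ and a solution that robustly satisfies*

$$\big\|Y_\dagger-Y_\dagger^0-\epsilon\,\phi_\dagger(\cdot-\theta(t))\big\|_{[t,t+T]}\le\delta\epsilon\qquad(t\ge0,\ \dagger=E,I). \tag{4}$$

*Here $\theta(0)=0$ and $\dot\theta=O(\epsilon)$. The constants $Y^0_\dagger=(1-2f_I)y^\dagger_{\rm s}+O(\epsilon)$ depend only on $f_I$, $T$ and $\epsilon$. Every unit has positive degree and keeps firing. Apart from a total weight $O(\epsilon)$, the degrees may be distributed arbitrarily in $[k_0,1]$.*

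In the construction, an excitatory volley opens a short gate and an inhibitory volley closes it. The writers fire inside the gate. The delicate point is that both volleys must stay together. The first opening unit needs a rising potential before the gate, and the last closing unit needs one after it. We obtain both by making the writers' net contributions to $Y_E$ and $Y_I$ opposite in sign. The failure of (1) is therefore what holds the state together.

*Proof.* **(i) The network.** At a cost $\delta/4$, assume that $\phi_\dagger$ is smooth. Apply Lemma 4 to

$$\psi_E=\phi_E-1,\qquad\psi_I=\phi_I+1,\qquad L_1=T,\qquad L_2=2T,$$

with $h$ so small that the error is below $\delta/4$. The means give

$$\sum_{\rm writers}\sigma_Cm_C\frac{\tau A^E(L_C)}{L_C}=-1,\qquad\sum_{\rm writers}\sigma_Cm_C\frac{\tau A^I(L_C)}{L_C}=1. \tag{5}$$

Add an excitatory group of *openers* and an inhibitory group of *closers*. Each has weight $m$, ISI $h$ and offset $0$. Writers, openers and closers are the *locked* groups, and their actual weights are $\epsilon m_C$. The remaining units form the *bulk*. They have degrees in $[k_0,1]$ and complete the fractions $f_E$ and $f_I$. Put

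$$B_\dagger=\Big(1-2f_I-\epsilon\sum_C\sigma_Cm_C\Big)y^\dagger_{\rm s},\qquad Y_E^0=B_E-\epsilon,\qquad Y_I^0=B_I+\epsilon.$$

By Lemma 1, Eq. (5) determines the signed weight of the writers at each of the two ISIs. Hence $\sum_C\sigma_Cm_C$ depends only on $T$.

The constant current that produces ISI $L_C$ is $a_C=1/(1-e^{-L_C})$. It exceeds $a$ because $L_C<T_0$. A locked group of type $*$ receives the degree

$$k_C=\frac{a_C-a}{g\,(B_*+\epsilon\ell_C)},$$

where the constants $\ell_C$ are chosen in step (iv). For large $g$ this degree lies in $(0,1)$.

Start each locked unit on the periodic orbit with current $a_C$ and spike times $t_C+\theta+L_C\mathbb Z$. Take $\theta=w$ for openers, $\theta=2w$ for writers and $\theta=3w$ for closers. Start the bulk at $x=0$, $y=y_{\rm s}$, $u^I=1$, with any potentials in $[0,1)$.

We allow errors of size $\epsilon^2$ in the initial states and the weights, and relative errors $\epsilon^2$ in the degrees. No estimate will depend on the number of units, so this proves robustness. The parameters are fixed in the following order: a number $\rho\le1/4$, then $m$ large, then $w\le m^{-2}$ small, and finally $\epsilon$. In steps (ii) and (iii), constants may depend on $m$ and $w$.

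**(ii) The bulk supplies a constant.** Take $g_0$ to be a large multiple of $\epsilon^{-2}$. As long as $Y_\dagger>B_\dagger/2$ for both types, each bulk unit fires in every interval of length $\epsilon^2$. By Lemma 3 the bulk then contributes $B_\dagger+O(\epsilon^2)$ to the field. The locked groups contribute $O(\epsilon)$. Thus the condition never fails, and $Y_\dagger=B_\dagger+O(\epsilon)$ for all time.

**(iii) Evolution of the lags.** For a locked unit write $v_i=a_C(1-e^{-\xi_i})$ with $\xi_i\in[0,L_C)$. Define its continuous lag $\theta_i$ by $\xi_i\equiv t-t_C-\theta_i\pmod{L_C}$. Equation (2) becomes

$$\dot\theta_i=-\frac{e^{\xi_i}}{a_C}\,\big[gk_iY_*-(a_C-a)\big]=O(\epsilon). \tag{6}$$

All ISIs are therefore $L_C+O(\epsilon)$. By Lemma 2, all releases are $A^\dagger(L_C)+O(\epsilon)$.

Freeze the lags at time $t$ and set

$$\Psi_\dagger(s)=\sum_C\sigma_Cm_CA^\dagger(L_C)\,\big\langle K_{L_C}(s-t_C-\theta_j(t))\big\rangle_{j\in C},$$

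where the brackets denote the weighted average in a group. A true spike at time $s$ differs from its frozen counterpart by $O(\epsilon|s-t|)$. Since $K$ decays exponentially, we obtain

$$(Y_\dagger-B_\dagger)/\epsilon-\Psi_\dagger\ \text{ is bounded, and is }O(\epsilon)\text{ in }L^1[t,t+2T], \tag{7}$$

uniformly in $t$. The factor $e^{\xi_i}$ also differs from its frozen version by $O(\epsilon)$ in $L^1$.

Let $\mathcal H_\dagger$ be $\Psi_\dagger$ with $K$ replaced by $G$, so that $\dot{\mathcal H}_\dagger=-\mathcal H_\dagger+\Psi_\dagger$. Over a frozen ISI ending at $s_n$,

$$\int_{s_n-L_C}^{s_n}e^{s-s_n+L_C}(\Psi_*-\ell_C)\,ds=e^{L_C}[\mathcal H_*(s_n)-\ell_C]-[\mathcal H_*(s_n-L_C)-\ell_C].$$

Sum this identity over the common period $2T$ and use (6). The increment $\Delta\theta_i=\theta_i(t+2T)-\theta_i(t)$ is

$$\Delta\theta_i=-\epsilon\mu_C\,[\mathcal H_C(\theta_i)-\ell_C]+O(\epsilon^2). \tag{8}$$

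Here $\mathcal H_C(\theta)$ is the average of $\mathcal H_*$ over the times $t_C+\theta+L_C\mathbb Z$. The coefficient

$$\mu_C=\frac{2T(e^{L_C}-1)(a_C-a)}{L_Ca_C(1-2f_I)y_{\rm s}^*}$$

is positive and does not depend on $m$ or $w$.

**(iv) An invariant region.** From now on, constants in terms involving $w$ are independent of $\rho$, $m$ and $w$. Select one opener and one closer, with lags $\theta_{\rm o}$ and $\theta_{\rm c}$. Put $W=\theta_{\rm c}-\theta_{\rm o}$ and $X_i=\theta_i-\theta_{\rm o}$. We show that the following bounds, which hold initially, hold at all multiples of $2T$:

- (a) $|\theta_i-\theta_j|\le w^2$ for any two openers or any two closers;
- (b) $|W-2w|\le\rho w$;
- (c) $|X_i-w|\le w/2$ for every writer.

Each quantity changes by $O(\epsilon)$ in one step. It is therefore enough to show that it moves toward zero whenever it exceeds half of its bound.

Near zero, $G_h'(\theta)=\mathbf 1_{\theta>0}-\beta+O(|\theta|)$, where

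$$\beta=-\sum_{n\ge1}G'(nh)=\frac{b(h)-b(h/\tau)}{h/\tau-h}\in(0,1/2).$$

Let $\Gamma_C$ be the contribution of the writers to $\mathcal H_C(\theta)$ when all their lags equal $\theta$. It does not depend on $\theta$. Under (a)–(c), for $0\le X\le W$,

$$\mathcal H_C(\theta_{\rm o}+X)=\Gamma_C+mA^*(h)\,(X-\beta W)+O(w+mw^2).$$

Choose $\ell_C=\Gamma_C+mA^*(h)(X_C-2\beta w)$, where $X_C=0,w,2w$ for openers, writers and closers respectively. Put $\nu_C=\mu_CA^*(h)>0$. For small $\epsilon$, Eq. (8) gives

$$\Delta W/\epsilon=-m\,[\nu_{\rm o}\beta+\nu_{\rm c}(1-\beta)]\,(W-2w)+O(w),$$

$$\Delta X_i/\epsilon=-m\nu_C\,(X_i-w)+O(m\rho w+w)\qquad\text{for writers}.$$

Taking $\rho$ small and then $m$ large gives the required signs for (b) and (c).

For (a) we bound the slope of $\mathcal H_{\rm o}$ between two opener lags. All writers and closers have larger lags. The openers contribute at least $-mA^E(h)\beta-O(mw)$ to this slope. The closers contribute $mA^E(h)\beta+O(mw)$, which cancels the leading term.

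Averaging $G_{L_C}$ over shifts by multiples of $h$ gives $(h/L_C)G_h$. By (5), the writers therefore contribute $\beta h/\tau+O(w)$. Hence

$$\mathcal H_{\rm o}'\ge\beta h/\tau-O(mw).$$

Between two closer lags, all other groups have smaller lags. The closers contribute at least $-mA^I(h)(1-\beta)-O(mw)$, and the openers contribute $mA^I(h)(1-\beta)+O(mw)$. The second identity in (5) then gives

$$\mathcal H_{\rm c}'\ge(1-\beta)h/\tau-O(mw).$$

Both slopes are positive for small $w$. By (8), a difference of lags larger than $w^2/2$ decreases once $\epsilon$ is small. This proves (a).

**(v) The fields.** Put $\theta(t)=\theta_{\rm o}(t)-\theta_{\rm o}(0)$. All lags stay within $O(w)$ of $\theta(t)$. A shift of size $O(w)$ changes $K_L$ by $O(\sqrt w)$ in root mean square. Since openers and closers cancel when their lags coincide,

$$\|\Psi_\dagger-\Phi_\dagger(\cdot-\theta(t))\|_{[t,t+T]}=O(m\sqrt w).$$

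Choose $w$ to make this less than $\delta/4$. The error in (7) is $O(\sqrt\epsilon)$ in the same norm, and is less than $\delta/4$ for small $\epsilon$. Adding the four errors proves (4). ∎

In particular, the two oscillations can have any phase difference. They can also have different frequencies, for example $2/T$ and $3/T$, or one of them can be absent to the stated accuracy.

## VI. Fast rhythms of full amplitude

The rhythms of Theorem 1 are small compared with the mean. We now prescribe the whole fields, with a common scale.

Call a pair $(\phi_E,\phi_I)$ of square-integrable 1-periodic functions *attainable* if the following holds. For every $\delta>0$ there are $T<\delta$, $c>0$ and a solution of some HMF system such that

$$\|Y_\dagger/c-\phi_\dagger(\cdot/T)\|_{[t,t+T]}\le\delta\qquad(t\ge0,\ \dagger=E,I). \tag{9}$$

Units of degree zero, which we call *pacemakers*, are allowed.

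**Theorem 2.** *A pair is attainable if and only if $\bar\phi_E\,\bar\phi_I\ge0$.*

*In that case, for each $\delta$, one can obtain (9) with $|f_I-1/2|<\delta$, $g$ large, and $T=T_0/n$ for any sufficiently large $n$. If both profiles are positive, any $n\ge3$ is allowed. The solution is robust, provided that the pacemakers keep degree zero.*

*The same construction gives (9) in the underlying network of $N$ neurons, where neuron $i$ has $\lfloor k_iN\rfloor$ uniformly random inputs of strength $\pm g/N$. This holds for all time, with probability tending to one as $N\to\infty$.*

*Proof.* **(i) A periodic solution.** Let $\bar\phi_E\bar\phi_I\ge0$. By approximation, assume that the profiles are smooth and that both means have the same strict sign $\pm$. Apply Lemma 4 to $\phi_\dagger(\cdot/T)$, with $T=T_0/n$ and $L_r=T_0\mp rT$. The error is $O(1/p)$ uniformly in $n$, so we fix $p$ large.

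The periodic solution of $\dot H=-H+\Phi_\dagger$ is $H^\Phi_\dagger=\bar\phi_\dagger+O(T)$. Also, $a_C-a=O(T)$ has the sign $\pm$. For large $n$ we therefore have

$$\kappa_C^0:=\frac{a_C-a}{H_*^\Phi(t_C)}>0,\qquad a-1+\kappa_C^0\inf\Phi_*>0. \tag{10}$$

For positive profiles, take instead $L_r=rT$ and $\Phi_\dagger>0$. Then (10) holds for every $n\ge3$. Fix $n$. Below, $m$ is large, $w\le m^{-2}$ is small, and constants are independent of both.

For each $j=1,\dots,np$, add two pacemaker groups of weight $m$. An excitatory one fires at $jh+w+T_0\mathbb Z$, and an inhibitory one at $jh+3w+T_0\mathbb Z$. Assign to the writers the spike times $t_C+2w+L_C\mathbb Z$. These trains generate

$$\Psi_\dagger(t)=\Phi_\dagger(t-2w)+mA^\dagger(T_0)\,[K_h(t-w)-K_h(t-3w)].$$

The bracket equals $1+O(w)$ on the gates $(w,3w)+h\mathbb Z$, and $O(w)$ elsewhere. Let $\mathcal H_\dagger$ be the periodic solution of $\dot{\mathcal H}=-\mathcal H+\Psi_\dagger$, and set

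$$\kappa_C=\frac{a_C-a}{\mathcal H_*(t_C+2w)}=\kappa_C^0+O(mw).$$

Let $1/c$ be the total weight of all groups. Multiply the weights by $c$, and set $k_C=\kappa_C/(gc)$ with $g$ large.

A writer reset at an assigned time $s$ has, until it fires again, the potential

$$V_s(t)=a+\kappa_C\mathcal H_*(t)-a_Ce^{s-t}.$$

We have $V_s(s)=0$ and $V_s(s+L_C)=1$. By (10), $\dot V_s>0$ whenever $V_s\le1$, so there is no earlier crossing. The assigned trains thus form an exact solution, with $Y_\dagger=c\Psi_\dagger$.

Inside the gates, $\dot V_s=\kappa_C^0mA^*(T_0)+O(1)$. Hence, for some $c_1>0$,

$$V_s\le1-c_1mw\ \text{ on }[s-\tfrac w2,\ s+L_C-\tfrac w2],\qquad V_s(s+L_C+\tfrac w2)\ge1+c_1mw. \tag{11}$$

**(ii) Robustness.** Perturb the system by an amount $\zeta$, chosen after $m$, $w$ and $g$. The spike times and releases of the pacemakers change by $O(\zeta)$ for all time. We claim that every writer fires exactly once within $w/2$ of each assigned time, and at no other time.

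Consider the first failure. Before it, the spike times of the writers are accurate to $O(w)$. By Lemma 2, so are their releases. Now $G$ is Lipschitz, and both $G$ and $G'$ decay exponentially. For small $\zeta$, Eq. (3) therefore gives

$$|v_i(t)-V_s(t)|\le c_2w,$$

where $s$ is the assigned time of the unit's last spike. Before its first spike, we use the last assigned time before zero. The constant $c_2$ does not depend on $m$, because the pacemakers enter only through errors that vanish with $\zeta$. For $m>c_2/c_1$, Eq. (11) excludes an early or repeated spike, and also a late one. This proves the claim.

As in Sec. V, $Y_\dagger/c$ differs from $\Phi_\dagger$ by $O(m\sqrt w)$ in root mean square. This gives (9) for small $w$. Moreover, $f_I\to1/2$ as $m\to\infty$.

The argument uses only the total input weight that each neuron receives from each group. In the random network, take group sizes proportional to the weights. For sampling without replacement, Hoeffding's inequality [16] bounds by $2e^{-2\eta^2N}$ the probability that one input count differs from its mean by more than $\eta N$. A union bound over neurons and groups, with $\eta$ small and fixed, proves the network statement.

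**(iii) Necessity.** Suppose that $\bar\phi_E\bar\phi_I<0$ and that (9) holds with $T<\delta$. Cut the integral defining $H_\dagger$ into periods. At late times,

$$H_\dagger(t)=c\bar\phi_\dagger\,(1+e_\dagger(t)),\qquad|e_\dagger|\le\eta,$$

where $\eta\to0$ as $\delta\to0$. For a given unit put $J=gk_ic\bar\phi_*$ and $\alpha(t)=a+J(1+e_*(t))$. By (3), $v_i\le\alpha$. After a spike at $t_n$,

$$v_i(t)=\alpha(t)-\alpha(t_n)e^{t_n-t}. \tag{12}$$

Put $\gamma_0=\gamma(T_0)$ and $d_i=\bar y_i^I-\gamma_0\bar y_i^E$, with averages taken along a sequence of times on which they all converge. We show that $d_i\ge0$ when $J\ge0$ and $d_i\le0$ when $J\le0$, provided that $\eta$ is below an absolute constant.

*Large $J$.* Fix $\ell\le1$ with $4\ell(1+\gamma_0)<(\gamma_{\rm s}-\gamma_0)y_{\rm s}^E$. If $\eta\le\ell/8$ and $J\ge J_+:=4/\ell$, Eq. (12) makes all late ISIs shorter than $\ell$. Lemma 3 gives $d_i>0$.

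*$J$ near or below the firing threshold.* Fix $L_*>1$ with $e^{-L_*/\tau_f}<\gamma_0U(1-Q_E(L_*))$, and put $J_-=1-a+e^{-L_*}/2<0$. For $J\le J_-$ and small $\eta$, we have $\alpha\le1+e^{-L_*}$. Since $\alpha\ge1$ at spikes, Eq. (12) makes all late ISIs at least $L_*$. At each late spike, $u^I\le e^{-L_*/\tau_f}$ and $x^E\ge1-Q_E(L_*)$. The ratio of the releases is then below $\gamma_0$, so $d_i\le0$. A unit that stops firing has $d_i=0$.

*Intermediate $J$.* For $J\in[J_-,J_+]$ and small $\eta$, the late ISIs are $L+O(\eta|J|)$, where $L=\ln[(a+J)/(a+J-1)]$. Lemma 2 gives

$$d_i=\frac{\tau A^E(L)}{L}\,[\gamma(L)-\gamma_0]+O(\eta|J|).$$

By Lemma 1, the first term has the sign of $J$, and its modulus is at least a constant times $|J|$. It dominates for small $\eta$.

If $\bar\phi_E>0>\bar\phi_I$, every term in

$$\bar Y_I-\gamma_0\bar Y_E=\sum_i\sigma_i\omega_id_i$$

is nonnegative, while the left side is negative. The opposite case gives the same contradiction with all signs reversed. ∎

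## VII. The inverse problem from a single field

The first step of the procedure in [5] obtains $Y_E$ and $Y_I$ from $Y$. Theorem 1 limits every possible replacement for that step.

**Corollary.** *Fix $0<f_I<1/2$, $0<T<T_0/2$, a square-integrable $T$-periodic function $\phi$ of mean zero, a recording interval $[0,nT]$, and numbers $\delta,\Lambda>0$. For small $\epsilon$ and large $g$ there are two systems, with the same $f_I$ and $g$, that robustly have the following properties in root mean square on that interval:*

1. *Both global fields are within $\delta\epsilon$ of the same signal $f_EY^0_E+f_IY_I^0+\epsilon\phi$.*
2. *Their fields $Y_E$ differ by more than $2\Lambda\epsilon$, and so do their fields $Y_I$.*

*Hence any estimate of either field from that signal errs by more than $\Lambda\epsilon$ on one of the two systems, even if $f_I$ and $g$ are known.*

*Proof.* Apply Theorem 1, with accuracy $\delta/2$, to the two pairs

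$$(\phi_E,\phi_I)=(\phi\pm f_I\chi,\ \phi\mp f_E\chi),$$

where $\chi$ is $T$-periodic, has mean zero and has large norm. In both cases $f_E\phi_E+f_I\phi_I=\phi$, and the constants $Y_\dagger^0$ agree. On the recording interval $\theta=O(\epsilon)$, so the phase drift contributes only $o(\epsilon)$. The last statement is the triangle inequality. ∎

The error can thus exceed the recorded oscillation by any factor. For $\phi=0$ we obtain a hidden rhythm: the two fields oscillate in antiphase, while the fluctuations of the recorded field are an arbitrarily small fraction of theirs.

## VIII. Conclusions and perspectives

The proportionality of the two fields survives, within explicit bounds, for the means of nonnegative fields with $f_I\le0.4$. It does not extend to their time courses. For weak rhythms of period below $T_0/2$ at strong coupling, the two waveforms are arbitrary. For fast rhythms of full amplitude, with pacemakers allowed, only the signs of the means are related. An inversion based on one recorded field therefore needs additional information, such as the spread of the firing rates or a second recording.

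These are worst-case results, and they do not contradict the simulations of [5] at $g=30$. Our examples need large coupling, narrow peaks in the degree distributions and prepared initial states. The bulk in Theorem 1 fires far above physiological rates, and the pacemakers in Theorem 2 carry most of the weight. The gates also produce tall, narrow peaks, so the approximation holds in mean square, the norm minimized in [5], but not uniformly.

Two questions remain open. The first is whether rhythms of full amplitude can be prescribed without pacemakers. The second concerns periods above $T_0/2$. There at most one multiple of the period is shorter than $T_0$, so the construction of Sec. V stops, and some form of (1) may hold for the fundamental harmonic.
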